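# When Does Muon Learn a Rare Task? Sharp Batch-Size Thresholds under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is thought to help rare tasks once they are sampled often enough. We determine how often is enough when labels are noisy. We study mini-batch Muon with momentum in associative memory with orthogonal queries, arbitrary task frequencies, and arbitrary label distributions. Let $N=B/(1-\beta)$, where $B$ is the batch size and $\beta$ the momentum coefficient. Up to logarithmic factors, the smallest $N$ that guarantees learning every task of frequency at least $p$ among $K$ tasks is

$$
N^\star(p,K)=p^{-4/3}+\min\{\sqrt K/p,\;p^{-3/2}\}.
$$

This is polynomially larger than the coverage scale $1/p$, which suffices for a task trained alone. The difference is caused by negative transfer through the polar map. Already with four tasks and softmax cross-entropy, Muon can mislearn a task that appears arbitrarily many times per batch. The upper bound rests on a dimension-free inequality for the progress of each task under actual sampling noise. The same inequality proves the square-root frequency law in the categorical model, for tasks of at least average frequency, without a covariance closure.

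## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum buffer (Jordan et al., 2024). A leading explanation of its success is that this normalization lets rare associations keep pace with frequent ones. Full-batch analyses of associative memory support this explanation (Wang et al., 2025; Li et al., 2026).

Chen et al. (2026) ask which of these benefits survive mini-batch sampling. For two tasks with deterministic labels, they find an exact balancing threshold near $(\log 2)/p_{\min}$. For more tasks, their local estimates single out the expected count $Bp_j$. Under label noise, they derive a square-root frequency law from an isotropic covariance closure, and they exhibit a bias from rare corruptions in a scalar projected model. These reductions leave out the way the polar map couples tasks with different, non-Gaussian noise. We keep that coupling and ask:

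> **Question.** *How large must the batch size and momentum be for Muon to learn a task of frequency $p$, whatever the other tasks and the label noise may be?*

**Sampling noise acts as a preconditioner with a small bias.** At every state, the expected progress on each task is at least a constant times that of an explicit inverse-square-root preconditioner, minus $O(\log N/N)$. The constants do not depend on the dimension, the number of tasks, or the frequencies.

**Coverage suffices only for an isolated task.** A task trained alone is learned once $Np\gg1$. Other tasks can suppress its signal along shared answer directions while leaving the bias from its rare labels intact. Noise from frequent tasks raises the requirement to $N\approx p^{-4/3}$. The residuals of many rare tasks raise it to $N\approx p^{-3/2}$.

**Batch size and momentum are interchangeable.** The upper and lower bounds hold for every $\beta\in[0,1)$, and the threshold depends on $(B,\beta)$ only through $N$.

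The paper makes three contributions:

- **A finite-batch theory of task progress.** Theorem 4.1 bounds the mean update of each task from both sides. Corollary 4.2 derives the square-root law.
- **Global guarantees for every task.** Theorem 5.1 covers the stochastic trajectory and all equilibria of the mean dynamics.
- **Matching lower bounds.** Theorem 5.2 gives two convex examples of negative transfer, which yield the sharp threshold in Corollary 5.3.

## 2 Related Work

**Convergence of Muon.** General stochastic guarantees bound the distance between the buffer and the population gradient, following Cutkosky and Mehta (2020). Tao et al. (2026) obtain tight complexity bounds in this way, and Li and Tan (2026) prove last-iterate convergence. Both let $\beta$ tend to one. At fixed $(B,\beta)$ this argument stops at the noise level $N^{-1/2}$. Our bounds go polynomially below that level and apply to each task separately.

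**Stochastic spectral dynamics.** Paquette et al. (2026) obtain a square-root drift for least squares with Gaussian data in a proportional limit, using resolvent integrals. Xie (2026) analyzes the mean response and fluctuations under Gaussian noise. The closest work is Chen et al. (2026), whose question and model we adopt. Their Gaussian limit keeps the dimension and frequencies fixed, so it does not reach the rare-task regime studied here.

**Associative memory learning.** Wang et al. (2025) and Li et al. (2026) analyze balanced learning with population gradients. Kim et al. (2026) derive storage capacities and critical batch sizes for Gaussian embeddings. We study the error that remains after arbitrarily long training.

**Medians and skewed noise.** Sign methods follow medians rather than means (Chen et al., 2020). They converge under symmetric unimodal noise (Bernstein et al., 2019) and can fail under skewed noise (Karimireddy et al., 2019). Our examples use this familiar source of bias; the new effect is its amplification by other tasks. Normal approximation has been used to control such biases by Minsker (2019) and by Safaryan and Richtárik (2021). Our comparison uses Lindeberg replacement with accumulated Gaussian smoothing, as in Bolthausen (1982), together with a determinant telescoping that removes the dimension.

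## 3 Preliminaries

### 3.1 Notations

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change between lines. The partial polar factor $\operatorname{msgn}(M)$ is a subgradient of the nuclear norm, so for every $D$,

$$
\|M\|_*-\|M-D\|_*\le\langle D,\operatorname{msgn}(M)\rangle\le\|M+D\|_*-\|M\|_*. \tag{1}
$$

Let $G_t$ be the average gradient of $B$ fresh independent examples at $W_t\in\mathbb R^{m\times K}$. By scale invariance, Muon can be written as

$$
M_t=\beta M_{t-1}+BG_t,\qquad O_t=\operatorname{msgn}(M_t),\qquad W_{t+1}=W_t-\eta O_t,
$$

with $M_{-1}=0$ and $W_0=0$. We assume $N=B/(1-\beta)\ge3$. This is within a factor of two of the effective batch size $B(1+\beta)/(1-\beta)$.

The *stationary buffer* at $W$ is $M(W)=\sum_i\theta_iX_i$. Here the $X_i$ are independent single-example gradients at $W$, and the weights $\theta_i$ list each of $1,\beta,\beta^2,\dots$ exactly $B$ times. The *mean update* is $F(W)=\mathbb E\operatorname{msgn}(M(W))$.

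### 3.2 Warmup: The Gap Between Coverage and Concentration

Suppose $\|X_i\|_F\le2$ and put $\bar G=\mathbb EX_i$. The usual descent argument gives

$$
\langle\bar G,F(W)\rangle\ge\|\bar G\|_*-2\,\mathbb E\|M(W)/N-\bar G\|_*\ge\|\bar G\|_*-4\sqrt{K/N}.
$$

An unlearned task of frequency $p$ contributes a gradient of size about $p$. This argument therefore needs $N\gg K/p^2$. The task is represented in the buffer as soon as $N\gg1/p$. We locate the true threshold between these two scales.

## 4 Finite-Batch Preconditioning in Associative Memory

### 4.1 Associative memory and stochastic gradients

There are $K$ tasks with orthonormal queries. By orthogonal equivariance we take the queries to be $e_1,\dots,e_K$, so task $j$ reads the column $w_j=We_j$. An example consists of a task $J$, with $\mathbb P(J=j)=p_j>0$, and a label $Y$ with an arbitrary law given $J$. Its loss is $\ell_J(w_J,Y)$, and the task loss is $f_j(w)=\mathbb E[\ell_j(w,Y)\mid J=j]$.

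**Standing assumption.** Each $\nabla_w\ell_j$ is 1-Lipschitz and has norm at most 2. Each $f_j$ is bounded below.

This includes softmax cross-entropy with any answer embeddings of norm at most one. It also allows nonconvex losses. At a state $W$, define

$$
\mu_j=\nabla f_j(w_j),\qquad \Gamma_j=\operatorname{Cov}(\nabla_w\ell_j\mid J=j),\qquad R=\sum_kp_k(\Gamma_k+\mu_k\mu_k^\top).
$$

Note that $\operatorname{tr}R\le4$. The population gradient $\bar G$ has columns $g_j=p_j\mu_j$.

### 4.2 One step: a dimension-free bound for each task

**Theorem 4.1 (Task progress under sampling noise).** *For every state and every task $j$, put*

$$
\mathcal P_j(W)=g_j^\top\Big(\bar G\bar G^\top+\frac{R+p_jI}{N}\Big)^{-1/2}g_j .
$$

**(i) Lower bound.**
$$\langle g_j,F(W)e_j\rangle\ge c\,\mathcal P_j(W)-C\,\frac{\log(2+Np_j)}N.$$

**(ii) Upper bound.** *If $\mu_j$ lies in the range of $\Gamma_j$, then*
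$$\langle g_j,F(W)e_j\rangle\le C\,g_j^\top\Big(\frac{p_j\Gamma_j}N\Big)^{-1/2}g_j+C\,\frac{\log(2+Np_j)}N.$$

As $N\to\infty$, $\mathcal P_j$ tends to the full-batch progress $\langle g_j,\operatorname{msgn}(\bar G)e_j\rangle$. When noise dominates, the preconditioner is the inverse square root of the noise that all tasks place on each answer direction. The bias has order $\log N/N$, far below the fluctuation $N^{-1/2}$ of the normalized buffer. Appendices A and B give the proof.

### 4.3 Label noise: the square-root law

In the categorical model of Chen et al. (2026), the loss is cross-entropy with $K$ orthonormal answers. Task $j$ has label distribution $(1-\alpha)e_j+(\alpha/K)\mathbf 1$, where $0<\alpha<1$.

**Corollary 4.2 (Square-root law without closure).** *Let $p_j\ge1/K$ and $n=Np_j$. Suppose the other tasks are at their optima and the incorrect logits of task $j$ are equal. If $C\sqrt{\log(2+n)}\,n^{-3/4}\le\|\mu_j\|\le n^{-1/2}$, then*

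$$
c\sqrt{Np_j}\;\le\;\frac{\langle\mu_j,F(W)e_j\rangle}{\|\mu_j\|^2}\;\le\;C\sqrt{\frac{Np_j}{\alpha(1-\alpha)}}.
$$

For SGD the corresponding ratio equals $p_j$. The stated window is the low-SNR regime above the sampling bias. The frequencies of the other tasks are unrestricted.

## 5 Batch Size and Momentum: The Learning Threshold

We measure the error on task $j$ by

$$
\mathrm{Err}_j(\eta,T)=\frac1T\sum_{t<T}\mathbb E\|\nabla f_j(W_te_j)\|,\qquad
\mathrm{Err}_j=\limsup_{\eta\to0}\limsup_{T\to\infty}\mathrm{Err}_j(\eta,T).
$$

For cross-entropy, $\|\nabla f_j\|$ is the distance between the predicted and true mean answer embeddings. SGD has $\mathrm{Err}_j=0$ at every batch size (Ghadimi and Lan, 2013).

### 5.1 Guarantees for every task

Let $L$ be the least positive integer with $\beta^L\le\eta$, so that $\eta L\to0$ as $\eta\to0$. Put

$$
\Delta=1+\max_j\big(f_j(0)-\inf f_j\big),\qquad \delta=\frac{\Delta}{\eta T}+\eta L+\frac{\log N}N .
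$$

**Theorem 5.1 (Global error bounds).**

**(i) Trajectories.** *For all $j$, $T$ and $0<\eta\le1$,*
$$
\mathrm{Err}_j(\eta,T)\le\frac C{p_j}\Big(\frac{\sqrt\delta}{N^{1/4}}+\min\{\sqrt K\,\delta,\;\delta^{2/3}\}\Big).
$$

**(ii) Equilibria.** *If $F(W)=0$, then for any $K$ and every $j$,*
$$\|\nabla f_j(w_j)\|\le\frac{C\sqrt{\log N}}{p_jN^{3/4}}.$$

**(iii) An isolated task.** *If the other losses vanish identically and $n=Np_j\ge1$, then $\mathrm{Err}_j\le C\sqrt{\log(2+n)}\,n^{-3/4}$.*

Part (iii) confirms that the expected count controls a task trained alone. Parts (i) and (ii) ask for polynomially more samples, and the next result shows that these are needed. The proof is in Appendix C.

### 5.2 Negative transfer through the polar map

**Theorem 5.2 (Well-sampled tasks can be mislearned).** *Fix any $B$ and $\beta$ with $N\ge C$.*

**(i) Four tasks, cross-entropy.** *Let $C\log N/N\le p\le1/2$. There is a softmax memory with four tasks and finitely many answer embeddings in $\mathbb R^2$ such that $p_4=p$ and, for all sufficiently small $\eta$,*
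$$
\liminf_{T\to\infty}\mathrm{Err}_4(\eta,T)\ge c\min\Big\{1,\frac1{pN^{3/4}\log^{3/2}N}\Big\}.
$$

**(ii) Many tasks.** *Let $Np\ge C$ and $1\le k\le1/p$. There is a memory with convex losses and at most $k+1$ tasks in which $k$ tasks have frequency $p$. For each of these tasks and every $\eta>0$,*
$$
\liminf_{T\to\infty}\mathrm{Err}_j(\eta,T)\ge c\min\Big\{1,\frac{\sqrt k}{Np}\Big\}.
$$

The exponents have a simple heuristic reading. A task places a signal of size $a=Np\|\mu_j\|$ in the buffer. If the rest of the buffer has size $\sigma\gg a$ along the same answer direction, the progress is only $a^2/\sigma$ in these units. A rare label in an unshared direction can cancel a constant amount of progress, so learning stalls at $a\approx\sqrt\sigma$. A frequent task gives $\sigma\approx\sqrt N$, while $k$ unlearned tasks give $\sigma\approx a\sqrt k$. Appendices D and E contain the proofs.

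### 5.3 The sharp threshold

**Corollary 5.3 (Learning threshold).** *Let $K\ge4$, $p\le1/2$ and $N^\star=p^{-4/3}+\min\{\sqrt K/p,\,p^{-3/2}\}$.*

**(i) Above the threshold.** *If $N/\log N\ge\Lambda N^\star$ with $\Lambda\ge1$, then in every memory with at most $K$ tasks, every task with $p_j\ge p$ has $\mathrm{Err}_j\le C\Lambda^{-2/3}$.*

**(ii) Below the threshold.** *If $N\ge C$ and $N\log^2N\le N^\star$, then some memory with convex losses and at most $K$ tasks has a task with $p_j\ge p$ and $\mathrm{Err}_j\ge c$.*

In the worst case, a rare task must therefore occur about $p^{-1/3}$ times per effective batch when there are few tasks, and about $p^{-1/2}$ times when there are many. Even $K$ equally frequent tasks can require $\sqrt K$ occurrences each. Appendix E derives the corollary.

## 6 Conclusion

We determined, up to logarithms, the worst-case batch size and momentum that Muon needs to learn a rare task with noisy labels. Square-root preconditioning survives actual mini-batch sampling. The same normalization also lets other tasks amplify a small label bias, so coverage alone does not guarantee learning.

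The analysis assumes orthogonal queries and an exact polar factor, and the dependence on $T$ is not optimized. The lower bounds use either a large non-orthogonal vocabulary or a loss with flat directions. We do not claim that they hold for orthonormal answers with symmetric label noise. The threshold in that special case, and for non-orthogonal queries, remains open.

# Appendix

**Guide to the appendices.** Appendix A studies the nuclear norm as a function of one random column. Appendix B applies this to the buffer, and Appendix C passes to trajectories. Appendices D and E construct the two lower bounds.

## A One Random Column

Fix $S\succeq0$ and put $\Phi_S(z)=\operatorname{tr}(S+zz^\top)^{1/2}$. If $S$ is the sum of the outer products of the other columns of a matrix, then $\Phi_S(z)$ is its nuclear norm. In particular, $\Phi_S$ is 1-Lipschitz.

Write $\mathsf k_H(z)=\exp(-z^\top H^{-1}z/2)$. We use the identities $\sqrt x=\pi^{-1}\int_0^\infty\log(1+x/t^2)\,dt$ and $\log(1+q)=\int_0^\infty(1-e^{-sq})e^{-s}\,ds/s$. With the determinant lemma, and with $H=(S+t^2I)/(2s)$, they give

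$$
\begin{aligned}
\Phi_S(z)-\Phi_S(0)&=\frac1\pi\int_0^\infty\log\big(1+z^\top(S+t^2I)^{-1}z\big)\,dt\\
&=\frac1\pi\int_0^\infty\!\!\int_0^\infty\big(1-\mathsf k_H(z)\big)\frac{e^{-s}}s\,ds\,dt .
\end{aligned}\tag{2}
$$

Let $\gamma\sim\mathcal N(0,\Gamma)$ with $\operatorname{tr}\Gamma\le v$, where $v>0$. Gaussian integration gives

$$
\mathbb E\,\mathsf k_H(z+\gamma)=D\,\mathsf k_{H+\Gamma}(z),\qquad D=\det(I+H^{-1}\Gamma)^{-1/2}\in[e^{-sv/t^2},1]. \tag{3}
$$

### A.1 Gaussian response

**Lemma A.1.** *For every $a$,*
$$
\mathbb E\Phi_S(a+\gamma)-\mathbb E\Phi_S(\gamma)\ge c\,a^\top(S+aa^\top+vI)^{-1/2}a .
$$
*If $a$ lies in the range of $\Gamma$, the left side is at most $a^\top\Gamma^{-1/2}a$.*

*Proof.* By (2) and (3), the difference equals
$$\frac1\pi\iint D\,\big(1-\mathsf k_{H+\Gamma}(a)\big)\frac{e^{-s}}s\,ds\,dt,$$
and the integrand is nonnegative. Restrict to $s\in[1/2,1]$ and $t\ge\sqrt v$. There $D\ge1/e$ and $H+\Gamma\preceq2(S+t^2I)$. With $q=a^\top(S+t^2I)^{-1}a$, the Sherman–Morrison formula gives
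$$
1-\mathsf k_{H+\Gamma}(a)\ge1-e^{-q/4}\ge\frac q{4(1+q)}=\frac14a^\top(S+aa^\top+t^2I)^{-1}a .
$$
The lower bound follows from $\int_{\sqrt v}^\infty(x+t^2)^{-1}dt\ge(2x+2v)^{-1/2}$.

For the upper bound, use $D\le1$ and $1-\mathsf k_{H+\Gamma}(a)\le s\,a^\top(t^2I+2s\Gamma)^{-1}a$. Integration gives $\sqrt{\pi/8}\;a^\top\Gamma^{-1/2}a$. ∎

### A.2 Dimension-free Gaussian comparison

**Lemma A.2.** *Let $\xi=\sum_i\xi_i$, where the $\xi_i$ are independent and centered, $\|\xi_i\|\le4$, and $\operatorname{Cov}\xi=\Gamma$. Then*
$$
|\mathbb E\Phi_S(a+\xi)-\mathbb E\Phi_S(a+\gamma)|\le C\log(2+\|a\|^2+v).
$$

*Proof.* Since $\Phi_S$ is Lipschitz, it suffices to treat finite sums. By Jensen's inequality, the range $t\le1$ in (2) contributes between $0$ and $C\log(2+\|a\|^2+v)$ to either expectation.

Fix $t\ge1$ and $s>0$. Put
$$
\Sigma_i=\operatorname{Cov}\xi_i,\qquad H_i=H+\sum_{l\le i}\Sigma_l,\qquad D_i=\Big(\frac{\det H}{\det H_i}\Big)^{1/2},\qquad \tau_i=\operatorname{tr}(H_{i-1}^{-1}\Sigma_i).
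$$
Both $\xi_i^\top H_{i-1}^{-1}\xi_i$ and $\tau_i$ are at most $\lambda=32s/t^2$.

Replace the $\xi_i$ in order by independent $\gamma_i\sim\mathcal N(0,\Sigma_i)$. At step $i$, averaging over the earlier Gaussians turns $\mathsf k_H$ into $D_{i-1}\mathsf k_{H_{i-1}}$. Along any line in direction $x$, the function $\mathsf k_{H_{i-1}}$ is a Gaussian bump of height at most one. Its third derivative is therefore at most $C(x^\top H_{i-1}^{-1}x)^{3/2}$ in absolute value.

The first two moments of $\xi_i$ and $\gamma_i$ agree, and $\mathbb E(\gamma_i^\top H_{i-1}^{-1}\gamma_i)^{3/2}\le C\tau_i^{3/2}$. By Taylor's theorem, step $i$ changes the expectation by at most $C\sqrt\lambda\,D_{i-1}\tau_i$.

These errors telescope. Indeed $D_i\le D_{i-1}(1+\tau_i)^{-1/2}$, so
$$
D_{i-1}\tau_i\le2(1+\lambda)(D_{i-1}-D_i).
$$
By (3), the total error is at most
$$
C\sqrt\lambda\,(1+\lambda)(1-D)\le C\sqrt s\,(1+s)^2\,\frac1t\min\{1,v/t^2\}.
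$$
Integrating against $e^{-s}s^{-1}ds\,dt$ over $t\ge1$ gives at most $C\log(2+v)$. ∎

## B Task Progress: Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Weighted counts

The weights satisfy
$$
\sum_i\theta_i=N,\qquad \frac N2\le\sum_i\theta_i^2\le N,\qquad \sum_i\sqrt{\theta_i}\le2N. \tag{4}
$$
Put $n_j=Np_j$, $\nu_j=\sum_i\theta_i\mathbf 1\{J_i=j\}$ and $V_j=\sum_i\theta_i^2\mathbf 1\{J_i=j\}\le\nu_j$. Both sums have variance at most $n_j$. By Chebyshev's inequality,
$$
\mathcal E_j=\{n_j/2\le\nu_j\le2n_j,\ V_j\ge n_j/4\}\quad\text{satisfies}\quad\mathbb P(\mathcal E_j^c)\le20/n_j. \tag{5}
$$

### B.2 A stable form of the lower bound

Taking $M'=M$ in the next lemma proves Theorem 4.1(i).

**Lemma B.1.** *Let $M=M(W)$, and let $M'$ be any random matrix on the same probability space. Then*
$$
\mathbb E\langle g_j,\operatorname{msgn}(M')e_j\rangle\ge c\,\mathcal P_j(W)-\frac CN\Big(\log(2+n_j)+\mathbb E\|M'-M\|_*\Big).
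$$

*Proof.* Write $n=n_j$. If $n<40$, the claim follows from $\mathcal P_j\le\|g_j\|\le80/N$. Assume $n\ge40$, so that $\mathbb P(\mathcal E_j)\ge1/2$.

Given the task indices $(J_i)$, the columns of $M$ are independent. Column $j$ equals $a+\xi$, where $a=\nu_j\mu_j$ and $\xi$ is as in Lemma A.2 with covariance $V_j\Gamma_j$. On $\mathcal E_j$ this covariance has trace at most $8n$, and $\|a\|\le4n$.

Let $S$ be the sum of the outer products of the other columns. Apply (1) to $M'$ with $D=ae_j^\top$. On $\mathcal E_j$,
$$
n\langle\mu_j,\operatorname{msgn}(M')e_j\rangle\ge\frac n{\nu_j}\big[\Phi_S(a+\xi)-\Phi_S(\xi)\big]-4\|M'-M\|_* .
$$
Off $\mathcal E_j$ the left side is at least $-2n$, which costs at most $40$ in expectation. Now condition on the task indices and on $S$, and apply Lemmas A.1 and A.2. With $X=S+aa^\top+8nI$,
$$
N\,\mathbb E\langle g_j,\operatorname{msgn}(M')e_j\rangle\ge cn^2\,\mathbb E\big[\mathbf 1_{\mathcal E_j}\mu_j^\top X^{-1/2}\mu_j\big]-C\log(2+n)-4\,\mathbb E\|M'-M\|_* .
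$$

Since $\mathbb E(S+aa^\top)\preceq\mathbb EMM^\top\preceq N^2\bar G\bar G^\top+NR$, we have
$$
\mathbb E[X\mid\mathcal E_j]\preceq2\,\mathbb EX\preceq16N^2\Big(\bar G\bar G^\top+\frac{R+p_jI}N\Big).
$$
The map $X\mapsto X^{-1/2}$ is operator convex and operator decreasing. Hence the first term above is at least $cN\mathcal P_j$. ∎

### B.3 The upper bound

Use the second inequality in (1) with $D=ae_j^\top$. It gives
$$\nu_j\langle\mu_j,\operatorname{msgn}(M)e_j\rangle\le\Phi_S(2a+\xi)-\Phi_S(a+\xi).$$
On $\mathcal E_j$, replace $\xi$ by its Gaussian counterpart using Lemma A.2. Then use $\mathbb E\Phi_S(a+\gamma)\ge\mathbb E\Phi_S(\gamma)$ and the upper bound of Lemma A.1. The conditional mean of the right side is at most
$$4\nu_j^2V_j^{-1/2}\mu_j^\top\Gamma_j^{-1/2}\mu_j+C\log(2+n).$$
Together with (5), this yields
$$n\langle\mu_j,F(W)e_j\rangle\le Cn^{3/2}\mu_j^\top\Gamma_j^{-1/2}\mu_j+C\log(2+n).$$
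Dividing by $N$ proves Theorem 4.1(ii). ∎

### B.4 The categorical model

The vector $\mu_j$ is parallel to the unit vector $u\propto e_j-\mathbf 1/K$. Direct calculation gives $\Gamma_ju=\alpha(1-\alpha+\alpha/K)u$.

Let $r_i\le p_i+1/K$ be the overall frequency of answer $i$. Then $\sum_kp_k\Gamma_k\preceq\operatorname{diag}(r)$. Since $u_i^2\le1/K$ for $i\ne j$, we obtain $u^\top Ru\le p_j+2/K+4p_j\le7p_j$. Also $\|\bar G\|^2=p_j^2\|\mu_j\|^2\le p_j/N$.

The inequality $u^\top X^{-1/2}u\ge(u^\top Xu)^{-1/2}$ now gives $\mathcal P_j\ge\frac13\sqrt{N/p_j}\,\|g_j\|^2$. By Theorem 4.1,
$$
c\sqrt n\,\|\mu_j\|^2-C\frac{\log(2+n)}n\le\langle\mu_j,F(W)e_j\rangle\le\frac{C\sqrt n\,\|\mu_j\|^2}{\sqrt{\alpha(1-\alpha)}}+C\frac{\log(2+n)}n .
$$
The assumed lower bound on $\|\mu_j\|$ absorbs both error terms. ∎

## C Global Error Bounds: Proof of Theorem 5.1

### C.1 Freezing the state

Fix $s\ge0$ and $t=s+L-1$. Form $\widetilde M_t$ by evaluating batches $s,\dots,t$ at $W_s$ with their usual weights. For all ages at least $L$, use fresh independent batches, also evaluated at $W_s$. Given the history before step $s$, this is a stationary buffer at $W_s$.

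Each column of $W$ moves by at most $\eta$ per step, and the old batches have total weight at most $N\beta^L$. Therefore
$$
\|M_t-\widetilde M_t\|_*\le N\eta L+4N\beta^L\le5N\eta L. \tag{6}
$$

Smoothness gives
$$
f_j(W_te_j)-f_j(W_{t+1}e_j)\ge\eta\langle\nabla f_j(W_se_j),O_te_j\rangle-\eta^2L .
$$
Multiply by $p_j$, apply Lemma B.1 conditionally with $M=\widetilde M_t$ and $M'=M_t$, and sum over $s<T$. The left side telescopes to at most $\Delta+2\eta L$. If $\eta L\le1$, we conclude that
$$
\frac1T\sum_{s<T}\mathbb E\,\mathcal P_j(W_s)\le C\Big(\frac\Delta{\eta T}+\eta L+\frac{\log(2+n_j)}N\Big)\le C\delta. \tag{7}
$$
If $\eta L>1$, then (7) holds because $\mathcal P_j\le2$.

### C.2 Trajectories

In this subsection $\mathbb E$ also averages over $s<T$. For a set $\mathcal H$ of tasks, put $Q=(\sum_{k\in\mathcal H}\|g_k\|^2)^{1/2}$ and
$$b=\sqrt{5/N}+2\Big(\sum_{k\notin\mathcal H}p_k^2\Big)^{1/2}.$$
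Then $\mathcal P_k\ge\|g_k\|^2/(Q+b)$ for every $k$. Sum (7) over $\mathcal H$ and use $Q-b\le Q^2/(Q+b)$. This gives $\mathbb EQ\le b+C|\mathcal H|\delta$. By the Cauchy–Schwarz inequality,
$$
(\mathbb E\|g_j\|)^2\le\mathbb E\mathcal P_j\cdot\mathbb E(Q+b)\le C\delta\,(b+|\mathcal H|\delta).
$$

If $\mathcal H$ contains all tasks, the right side is at most $C\delta(N^{-1/2}+K\delta)$. If $\mathcal H=\{k:p_k\ge\delta^{2/3}\}$, it is at most $C\delta(N^{-1/2}+\delta^{1/3})$. This proves (i).

For (iii), we have $R\preceq4p_jI$. The same argument applies with $\mathcal H=\{j\}$, $b=\sqrt{5p_j/N}$, and the middle expression of (7) in place of $C\delta$. Taking the limits gives
$$\mathrm{Err}_j^2\le C\,\frac{\log(2+n)}n\Big(\frac1{\sqrt n}+\frac{\log(2+n)}n\Big),$$
which proves (iii).

### C.3 Equilibria

Suppose $F(W)=0$ and $\bar G\ne0$. Write $M=N\bar G+Z$, so that $\mathbb E\|Z\|^2\le4N$. Let $(\sigma,u,v)$ be a top singular triple of $N\bar G$, and put $P=(M^\top M)^{1/2}$. Then
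$$
\|(P-\sigma I)v\|\le\sigma^{-1}\|(P^2-\sigma^2I)v\|\le2\|Z\|+\|Z\|^2/\sigma .
$$
Since $M=\operatorname{msgn}(M)P$ and $\mathbb E\,u^\top Mv=\sigma$,
$$
0=\sigma\,u^\top F(W)v\ge\sigma-4\sqrt N-4N/\sigma .
$$
Thus $\|\bar G\|\le5/\sqrt N$, and so $\mathcal P_j\ge c\sqrt N\|g_j\|^2$. Theorem 4.1(i) now proves (ii). ∎

## D Four Tasks: Proof of Theorem 5.2(i)

### D.1 Construction

Put $\epsilon=N^{-1/4}$, $n=Np$ and $\lambda=c_0/\sqrt{\log N}$. Let $\rho$ be a small absolute constant, fixed in Section D.2. We take $N$ large in terms of $\rho$.

The frequencies are $(1-p-2\epsilon^2,\ \epsilon^2,\ \epsilon^2,\ p)$. With independent standard normal $\gamma,\gamma'$, define an *ideal label* $y^\circ\in\mathbb R^2$ as follows.

- Task 1: $y^\circ=\lambda\,(\gamma,\ \epsilon(\gamma+\gamma'))$.
- Tasks 2 and 3: $y^\circ=\lambda\,(\gamma,0)$.
- Task 4: $y^\circ=\lambda e_2$ with probability $\rho/n$, and $y^\circ=0$ otherwise.

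The vocabulary $\mathcal V$ is a finite $N^{-22}$-net of the unit disc that contains $0,\lambda e_2,\pm e_1,\pm e_2$. The actual label $y$ is a point of $\mathcal V$ nearest to $y^\circ$. For small $c_0$, Gaussian tails give $\mathbb E\|y-y^\circ\|\le2N^{-22}$ for every task.

The cross-entropy loss is $h(w)-\langle w,y\rangle$, where $h(w)=\log\sum_{v\in\mathcal V}e^{\langle w,v\rangle}$. Its gradient on task $k$ is $x_k-y$, where $x_k=\nabla h(w_k)$ lies in $\mathcal C=\operatorname{conv}\mathcal V$. In particular $\nabla f_4=x_4-x^*$ with $x^*=\lambda\rho e_2/n$.

For $x=(x_1,\dots,x_4)$, let $M^\circ(x)=\sum_i\theta_i(x_{J_i}-y_i^\circ)e_{J_i}^\top$ be the buffer with ideal labels. Define
$$
\Psi_k(x,\bar x)=\mathbb E\,\frac{\|M^\circ(x)\|_*-\|M^\circ(x)-\nu_k(x_k-\bar x)e_k^\top\|_*}{\nu_k},
$$
where the integrand is zero if $\nu_k=0$. The function $U(x_4)=\Psi_4((0,0,0,x_4),0)$ is convex on $\mathbb R^2$.

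### D.2 There is no critical point near the truth

**Lemma D.1.** *If the first coordinate of $x_4$ is at most $c\lambda/(\epsilon n\log N)$ in absolute value, then every subgradient of $U$ at $x_4$ has norm at least $c\epsilon$.*

*Proof.* Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. By (5), $\mathbb P(\mathcal E^c)\le C\epsilon^2$, so the contribution of $\mathcal E^c$ to $U$ is $C\epsilon^2$-Lipschitz. On $\mathcal E$ the buffer has rank two almost surely. The contribution of $\mathcal E$ is therefore differentiable, with gradient $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{msgn}(M^\circ)e_4]$. It suffices to show that this vector has norm at least $c\epsilon$.

**An explicit formula.** Write $x_4=\lambda(a_1,a_2)$, and let $Z$ be the total weight of the task-4 examples with nonzero label. Condition on the task indices and the task-4 labels, and work on $\mathcal E$. The columns of $M^\circ/\lambda$ are as follows.

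- Column 1 is $\sigma(\gamma,\epsilon\omega)$, where $\sigma=\sqrt{V_1}$, $\omega=\gamma+\gamma'$, and $\gamma,\gamma'$ are again independent standard normals.
- Columns 2 and 3 are parallel to $e_1$, with total squared length $\chi^2/\epsilon^2$. Here $\chi$ is independent of $(\gamma,\omega)$, and $\chi^2$ lies between $1/4$ and $2$ times a chi-squared variable with two degrees of freedom.
- Column 4 is $(u/\epsilon,v)$, where $u=\epsilon\nu_4a_1$ and $v=\nu_4a_2-Z$.

Put $\kappa=1/(\sigma\epsilon)\in[\epsilon,4\epsilon]$ and $b=(\gamma^2+\kappa^2\chi^2)^{1/2}$. Let $\psi(u,v)$ be the nuclear norm of this matrix. A two-row matrix satisfies $\|A\|_*^2=\|A\|_F^2+2\sqrt{\det AA^\top}$. By the Cauchy–Binet formula,
$$
\psi^2=\sigma^2(b^2+\epsilon^2\omega^2)+\frac{u^2}{\epsilon^2}+v^2+2\sigma d,\qquad d=\big\|(\chi\omega,\ \gamma v-\omega u,\ \kappa\chi v)\big\|. \tag{8}
$$
Put $r=\psi/\sigma\ge b$. The vector to be bounded is $\mathbb E[\mathbf 1_{\mathcal E}(\epsilon\psi_u,\psi_v)]$.

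**Reduction to $u=0$.** The function $d$ is the norm of an affine map whose partial derivatives have lengths $|\omega|$ and $b$. Since $d\ge\chi|\omega|$, we get $d_{uu}\le|\omega|/\chi$ and $|d_{uv}|\le b/\chi$. Differentiate (8) twice and use $|\psi_u|\le1/\epsilon$ and $|\psi_v|\le1$. This gives
$$
0\le\psi_{uu}\le\frac{4+|\omega|/\chi}b,\qquad |\psi_{uv}|\le\frac{b/\chi+\kappa}r\le\frac2\chi .
$$
Both bounds have expectation at most $C\log N$. To see this, use $|\omega|\le b+|\gamma'|$, the estimate $\mathbb E_\gamma b^{-1}\le C\log(2+1/(\kappa\chi))$, and $\mathbb E[\chi^{-1}\log(2+1/\chi)]\le C$.

Setting $u=0$ therefore changes $\mathbb E[\mathbf 1_{\mathcal E}\nabla\psi]$ by at most $C\epsilon n|a_1|\log N$. By hypothesis, this is as small a constant as we wish.

**Two response functions.** Let $Q_1(v)$ and $Q_2(v)$ be the Gaussian averages of $-\psi_u(0,v)$ and $\psi_v(0,v)$. At $u=0$ we have $d^2=\chi^2\omega^2+b^2v^2$, and
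$$
Q_1(v)=\mathbb E\frac{\gamma\omega v}{rd}=\mathbb E\frac{v\,|\gamma\omega|\tanh|\gamma\omega|}{rd},\qquad Q_2(v)=\mathbb E\frac{v/\sigma+b^2v/d}r .
$$
The second form of $Q_1$ holds because $(\gamma,\omega)$ has density proportional to $e^{-\gamma^2-\omega^2/2+\gamma\omega}$, while $r$ and $d$ are even in each variable.

Both functions are odd. By convexity, $Q_2$ is nondecreasing, and $|Q_2|\le1$. Uniformly on $\mathcal E$,
$$
\begin{aligned}
&0\le Q_1(v)\le Cv\quad(v\ge0), &&Q_1(v)\ge c\quad(\tfrac18\le v\le2),\\
&0\le Q_2(v)\le C\sqrt v\quad(v\ge0),\qquad &&Q_2(v)\ge cv\log(1+1/v)\quad(0<v\le1).
\end{aligned}\tag{9}
$$
These four bounds are obtained as follows.

- The upper bound on $Q_1$ uses $rd\ge\chi|\gamma\omega|$.
- For the lower bound on $Q_1$, restrict to $\gamma,\omega,\chi\in[1,2]$, where $r,d\le C$.
- For the upper bound on $Q_2$, assume $v\le1$. Use $v/(\sigma r)\le\epsilon v/\chi$ and $b^2v/(rd)\le bv/d\le(bv/(\chi|\omega|))^{1/2}$.
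- For the lower bound on $Q_2$, restrict to $\gamma,\chi\in[1,2]$ and $\omega\in[0,1]$. There the integrand is at least $cv/(\omega+v)$.

**Rare labels.** Each example is a nonzero task-4 label with probability $\rho/N$. By (4) and subadditivity of the square root,
$$
\mathbb EZ=\rho,\qquad\mathbb E\sqrt Z\le2\rho. \tag{10}
$$

Also by (4), at least $N/4$ weights are at least $1/4$. For each such index $i$, consider the event that example $i$ is a nonzero task-4 label, while the other examples contribute less than $1/4$ to $Z$ and at most $8n$ to $\nu_4$. These events are disjoint. By Markov's inequality, each has probability at least $\rho/(2N)$. Hence, for large $N$,
$$
\mathcal A=\mathcal E\cap\{1/4\le Z\le2,\ \nu_4\le9n\}\quad\text{satisfies}\quad\mathbb P(\mathcal A)\ge\rho/10 .
$$

**The two responses cannot vanish together.** Put $\bar Q_i=\mathbb E[\mathbf 1_{\mathcal E}Q_i(\nu_4a_2-Z)]$, and let $c_1$ be a small constant. The constants in (9) depend on neither $c_1$ nor $\rho$.

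1. If $a_2\le0$, then $v\le0$ always, and $v\le-1/4$ on $\mathcal A$. So $\bar Q_2\le-c\rho$.
2. If $0<na_2\le c_1\rho$, then $\mathbb Ev_+\le c_1\rho$, and $v\in[-2,-1/8]$ on $\mathcal A$. So $\bar Q_1\le Cc_1\rho-c\rho$. Fix $c_1$ so that this is at most $-c\rho/2$.
3. Suppose $na_2>c_1\rho$. By (10), $\mathbb P(Z>c_1\rho/4)\le4\sqrt{\rho/c_1}$. For small $\rho$, it follows from (5) that $\mathcal E\cap\{v\ge c_1\rho/4\}$ has probability at least $1/2$. Always $Q_2(v)\ge-C\sqrt Z$. So $\bar Q_2\ge cc_1\rho\log(1/\rho)-C\rho$. Fix $\rho$ so that this is at least $\rho$.

In every case $\max_i|\bar Q_i|$ is at least an absolute constant. The reduction to $u=0$ then gives $\|\mathbb E[\mathbf 1_{\mathcal E}(\epsilon\psi_u,\psi_v)]\|\ge c\epsilon$. ∎

### D.3 From the mean update to the trajectory

Take $\eta$ so small that $\eta L\le N^{-22}$. Write $\operatorname{Av}$ for the limit superior of time-averaged expectations.

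For $\bar x\in\mathcal C$, the function $h(w)-\langle w,\bar x\rangle$ is nonnegative and has 1-Lipschitz gradient. Telescoping it along column $k$ gives
$$\operatorname{Av}\,\langle x_k(t)-\bar x,O_te_k\rangle\le\eta/2.$$

Let $s=t-L+1$. Then $\|x_k(t)-x_k(s)\|\le\eta L$. The coupling (6) and the bound on label rounding give $\mathbb E\|M_t-M^\circ(x(s))\|_*\le N^{-20}$. Since $n_k\ge C\log N$,
$$\mathbb P(\nu_k<1)\le e\,\mathbb Ee^{-\nu_k}\le e^{1-n_k/2}\le N^{-20}.$$
On $\{\nu_k\ge1\}$, apply (1) to $M_t$ with $D=\nu_k(x_k(s)-\bar x)e_k^\top$ and divide by $\nu_k$. On the complement, the inner product and the integrand of $\Psi_k$ are both bounded by 2. We obtain
$$
\operatorname{Av}\,\Psi_k(x(s),\bar x)\le CN^{-20}\qquad\text{for all }k\text{ and all }\bar x\in\mathcal C. \tag{11}
$$

For $k\le3$, column $k$ of $M^\circ$ is conditionally Gaussian with mean $\nu_kx_k$. With probability at least $1/2$, we have $\nu_k\ge1$ and the other columns have norm at most $CN$. Lemma A.1 therefore gives $\Psi_k(x,0)\ge c\|x_k\|^2/N$. By (11), $\operatorname{Av}\|x_k\|\le CN^{-9}$.

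Splitting again on $\{\nu_4\ge1\}$,
$$
\big|\Psi_4(x,\bar x)-U(x_4)+U(\bar x)\big|\le2N\sum_{k\le3}\|x_k\|+4N^{-20}.
$$
Choose $\bar x$ to minimize $U$ on $\mathcal C$. Then (11) yields
$$
\operatorname{Av}\,\big(U(x_4)-\min_{\mathcal C}U\big)\le CN^{-8}. \tag{12}
$$

Put $2r_0=\min\{1/2,\ c\lambda/(\epsilon n\log N)\}$. Suppose $\|x_4-x^*\|\le r_0$. The ball of radius $r_0$ around $x_4$ lies in $\mathcal C$ and in the strip of Lemma D.1. On this ball, $U+\frac12c\epsilon\|\cdot-x_4\|$ has no interior minimizer, because one would give a subgradient of $U$ of norm at most $c\epsilon/2$. Its minimum is thus attained on the boundary, and
$$U(x_4)-\min_{\mathcal C}U\ge\tfrac12c\epsilon r_0\ge N^{-2}.$$

By (12), the time-averaged probability that $\|\nabla f_4\|\le r_0$ is asymptotically at most $CN^{-6}$. Since $\epsilon n=pN^{3/4}$, this proves Theorem 5.2(i). ∎

## E Many Tasks: Proofs of Theorem 5.2(ii) and Corollary 5.3

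### E.1 Construction and drift

Let $n=Np$, and let $u_0,\dots,u_k$ be an orthonormal basis of $\mathbb R^{k+1}$. Fix a small absolute constant $\rho$, and put
$$
\lambda=\min\Big\{\frac12,\frac{\rho\sqrt k}{48n}\Big\},\qquad\zeta_j=\lambda u_0+\frac\rho{2n}u_j .
$$
Let $h$ be the scalar Huber function, so $h'(s)=s/\max\{1,|s|\}$. For $j\le k$, take $Y\sim\operatorname{Bernoulli}(\rho/n)$ and
$$
\ell_j(w,Y)=h(\langle\zeta_j,w\rangle)+(Y-\rho/n)\langle u_j,w\rangle .
$$
These losses are convex and satisfy the standing assumption, with $f_j(w)=h(\langle\zeta_j,w\rangle)$. If $kp<1$, one further task with zero loss carries the remaining probability.

Fix $t$ with $\beta^{t+1}\le1/4$. In the actual buffer $M_t$, let $\nu_j$ be the total weight of task $j$, and let $Z_j$ be the weight of its examples with $Y=1$. Whatever the past iterates were, column $j$ equals $a_ju_0+z_ju_j$ with
$$
|a_j|\le\lambda\nu_j,\qquad z_j\le Z_j-\frac{\rho\,\nu_j}{2n}.
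$$

Call $j$ *good* if $\nu_j\ge n/2$ and $Z_j\le\rho/8$. In that case $z_j\le-\rho/8$. As in (10), $\mathbb E\sqrt{Z_j}\le2\rho$. By Chebyshev's and Markov's inequalities, $j$ fails to be good with probability at most $16/n+\sqrt{32\rho}\le1/8$.

Write $O_{ij}=u_i^\top O_te_j$. Deleting the row along $u_0$ cannot increase the nuclear norm, so
$$
\sum_j|z_j|\le\|M_t\|_*=\langle M_t,O_t\rangle\le\|a\|+\sum_jz_jO_{jj}.
$$
Each term $|z_j|-z_jO_{jj}$ is nonnegative. Hence $\sum_{j\text{ good}}(1+O_{jj})\le8\|a\|/\rho$. Since $\mathbb E\|a\|\le\lambda n\sqrt{2k}$, the good tasks contribute at most $k/4$ to $\mathbb E\sum_j(1+O_{jj})$. The other tasks also contribute at most $k/4$. Thus
$$\mathbb E\sum_jO_{jj}\le-k/2.$$

Put $s_j(t)=\langle\zeta_j,W_te_j\rangle$. Its increment is $-\eta(\lambda O_{0j}+\rho O_{jj}/(2n))$, and $\sum_jO_{0j}^2\le1$. Therefore
$$
\mathbb E\sum_j\big(s_j(t+1)-s_j(t)\big)\ge\frac{\eta\rho k}{5n},\qquad\|s(t+1)-s(t)\|\le\frac{\eta\rho\sqrt k}n .
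$$
The second bound holds at all times.

Let $A_t=\eta\rho t/n$. The tasks are exchangeable, so $\mathbb Es_j(t)\ge(1/5-o(1))A_t$ and $\mathbb Es_j(t)^2\le A_t^2$. Since $\mathbb Es_j(t)\le1+A_t\,\mathbb P(s_j(t)\ge1)^{1/2}$, we obtain
$$\liminf_{t\to\infty}\mathbb P(s_j(t)\ge1)\ge1/25.$$
On this event $\|\nabla f_j\|=\|\zeta_j\|\ge\lambda$. This proves Theorem 5.2(ii). ∎

### E.2 The threshold

For Corollary 5.3(i), let $T\to\infty$ and then $\eta\to0$ in Theorem 5.1(i). With $\delta=\log N/N\le1/(\Lambda N^\star)$,
$$
\mathrm{Err}_j\le\frac Cp\Big(\delta^{3/4}+\min\{\sqrt K\delta,\delta^{2/3}\}\Big)\le C\Lambda^{-2/3}.
$$

For (ii), suppose first that $Np<C\log N$. Then Theorem 5.2(i), applied with the larger frequency $C\log N/N$, gives a constant error. Otherwise, one of the two summands of $N^\star$ is at least $\frac12N\log^2N$.

- If it is the first, then $pN^{3/4}\log^{3/2}N\le2$, and Theorem 5.2(i) gives $\mathrm{Err}_4\ge c$.
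- If it is the second, then $Np\le2\sqrt{\min\{K,1/p\}}$, and Theorem 5.2(ii) with $k=\min\{K-1,\lfloor1/p\rfloor\}$ gives $\mathrm{Err}_j\ge c$. ∎
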